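\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osum}{\sum_{j\ \mathrm{odd}}}

\begin{document}
\title[Best Constants for Steklov Neural Network Operators]{Best Constants for Steklov Neural Network Operators and the Zeros of the Riemann Zeta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the asymptotically best constant with which Steklov type neural network operators on the nodes $k/n$ approximate a function in terms of $\omega_r(f,1/n)$. The optimization is over all admissible sigmoidal functions and all means used as coefficients. As $r\to\infty$, the constant is asymptotic to $\kappa/\binom{r}{\lfloor r/2\rfloor}$, where $\kappa$ solves an extremal problem that does not involve $r$, and $1<\kappa<1.1$. The same constant governs linear methods in the Jackson--Stechkin inequality. The inequality $\kappa>1$ comes from the zeros of the Riemann zeta function. For pointwise estimates by $L^q$ means of differences, the best constant is given by the M\"obius function. It is finite for all $q>2$ if and only if the Riemann hypothesis is true. If the step $1/n$ is enlarged by any fixed factor, these estimates hold unconditionally.
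\end{abstract}
\maketitle

\section{Introduction}

The generalized sampling series of Butzer and his school rebuild a function from its values at the nodes $k/n$ by means of the shifts of one kernel \cite{BS}. In the Kantorovich version the values are replaced by local averages \cite{BBSV}. Costarelli \cite{C} replaced them by Steklov integrals of order $r$, in order to reach a high order of approximation. These integrals suit that purpose because their deviation from $f$ at a point is an average of $r$-th differences of $f$ at that point \cite{SP}.

Neural network (NN) operators have the same form, with a kernel $\phi_\sigma$ generated by a sigmoidal function $\sigma$ \cite{CS}. Karaman, Turgay and Acar \cite{KTA} introduced Steklov NN operators of order $r$, in which the step of the Steklov integral equals the distance $1/n$ between the nodes. Their rate of convergence involves only the first modulus of continuity. This leaves the question of how well such operators can perform in terms of $\omega_r(f,1/n)$, and of which means should be used.

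The scale of the answer is suggested by trigonometric approximation. Put
\[
\gamma_r:=\binom{r}{\lfloor r/2\rfloor}^{-1}\sim\sqrt{\frac{\pi r}{2}}\,2^{-r}.
\]
Foucart, Kryakin and Shadrin \cite{FKS} proved that the best uniform approximation by trigonometric polynomials satisfies $E_{n-1}(f)\le c_\alpha\gamma_r\omega_r(f,\alpha\pi/n)$ for $\alpha>1$, with $c_2=5$, and that $\gamma_r$ is the right order. At the critical value $\alpha=1$ their bound has an extra factor $\sqrt r\log r$. They conjectured that the best constant valid for all $n$ is exactly $\gamma_r$. Vinogradov and Zhuk \cite{VZ} later obtained smaller constants by linear methods. The choice of step in \cite{KTA} corresponds to the critical value $\alpha=1$.

In this paper we consider all operators
\begin{equation}\label{op}
F_n^{\sigma,Q}(f;x):=\sum_{k\in\Z}\left[\int_\R f\Big(\frac{k-t}{n}\Big)\,dQ(t)\right]\phi_\sigma(nx-k),\qquad x\in\R,
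\end{equation}
where $Q$ is a finite signed measure, and we prove two main results.

The first is that the least constant in $\|f-F_n^{\sigma,Q}f\|\le C\,\omega_r(f,1/n)$ is asymptotic to $\kappa\gamma_r$. Here $\kappa$ is the best constant in
\[
\|f\|\le\kappa\sup_{0<h\le1}\ \sup_{x\in\R}\Big|\sum_{m\in\Z}(-1)^mf(x+mh)\Big|
\]
for test functions with spectrum outside $[-\pi,\pi]$, and $1<\kappa<1.1$. We also determine the asymptotically best constant, uniform in $n$, for linear trigonometric methods at every step $\alpha\pi/n$ with $\alpha\geq 1$. In particular, no linear method reaches the constant conjectured in \cite{FKS}, even asymptotically and even with a larger step.

The second concerns operators that keep the pointwise property of Steklov integrals, up to a negligible remainder:
\[
|f(x)-F_n^{\sigma_r,Q_r}(f;x)|\le C\gamma_r\Big(n\int_0^{1/n}|\Delta_h^rf(x)|^q\,dh\Big)^{1/q}+o(\gamma_r)\,\omega_r(f,1/n),\qquad r\to\infty,\ r\text{ even}.
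\]
The best $C$ is the $L^p$ norm, $1/p+1/q=1$, of the weight
\begin{equation}\label{mob}
\rho_*(h):=\frac1{2h}\sum_{\substack{j\le 1/h\\ j\ \mathrm{odd}}}\frac{\mu(j)}{j},\qquad h>0,
\end{equation}
where $\mu$ is the M\"obius function. Such operators exist for every $q>2$ if and only if the Riemann hypothesis holds. With the step $\alpha/n$, $\alpha>1$, they exist for every $q>2$ unconditionally.

Centered weighted Steklov means, and the passage through functions with a spectral gap, are taken from \cite{FKS}. The zeta function enters through a version of M\"untz's formula \cite[\S2.11]{T}. The link between $L^p$ properties and zero-free half-planes goes back to the criterion of Nyman and Beurling \cite{Be}, and related support conditions occur in Burnol's work \cite{Bu}.

Section \ref{sec:pre} contains the definitions and the auxiliary results. In Section \ref{sec:main} we estimate $\kappa$, pass to the limit in $r$, and prove first the uniform and then the pointwise results.

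\section{Preliminaries}\label{sec:pre}

Let $C_b$ be the space of bounded continuous real functions on $\R$, with the supremum norm $\|\cdot\|$. We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ and
\begin{gather*}
\Delta_h^rf(x):=\sum_{i=0}^r(-1)^i\binom ri f\big(x+(i-\tfrac r2)h\big),\qquad \omega_r(f,\delta):=\sup_{0<h\le\delta}\|\Delta_h^rf\|,\\
w_{r,q}(f,x;\delta):=\Big(\frac1\delta\int_0^\delta|\Delta_h^rf(x)|^q\,dh\Big)^{1/q},
\end{gather*}
with a supremum when $q=\infty$. Throughout, $1\le q\le\infty$ and $1/p+1/q=1$, and sums over odd $j$ run over positive integers. We fix an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ near $0$, and put $\psi_\tau(x):=\psi(x/\tau)$.

As in \cite{CS,KTA}, a non-decreasing $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$ is called \emph{admissible} if
\begin{itemize}
\item[$(S1)$] $\sigma(x)+\sigma(-x)=1$;
\item[$(S2)$] $\sigma\in C^2(\R)$ and $\sigma''\le0$ on $[0,\infty)$;
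\item[$(S3)$] $\sigma(-x)=O(x^{-1-\beta})$ as $x\to+\infty$, for some $\beta>0$.
\end{itemize}
The density function $\phi_\sigma(x):=\frac12[\sigma(x+1)-\sigma(x-1)]$ is non-negative, and $\sum_k\phi_\sigma(x-k)=1$.

\begin{definition}
For an admissible $\sigma$ and a finite real Borel measure $Q$, we call \eqref{op} a \emph{Steklov type NN operator}.
\end{definition}

\begin{remark}
These operators are bounded on $C_b$. Suitable measures $Q$ give the whole-line versions of the classical, Kantorovich and Steklov NN operators. Since $F_n^{\sigma,Q}(f;x)=F_1^{\sigma,Q}(f(\cdot/n);nx)$, it suffices to prove all estimates for $n=1$.
\end{remark}

One sigmoidal function will serve in all our upper bounds.

\begin{lemma}\label{sig}
There is a strictly increasing admissible $\sigma_*$ such that $\hat\phi_{\sigma_*}$ is positive on $(-\pi,\pi)$ and zero elsewhere. If $V\in L^1(\R)$ is real and $\hat V$ has compact support in $(-\pi,\pi)$, then there is $Q$ with $F_1^{\sigma_*,Q}f=V*f$ for all $f\in C_b$.
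\end{lemma}

\begin{proof}
Let $G(t)=(\sin(\pi t/6)/t)^6$. Then $\hat G$ is a positive multiple of a B-spline supported in $[-\pi,\pi]$, and $\hat G'<0$ on $(0,\pi)$. Define $\sigma_*$ by $\sigma_*(-\infty)=0$ and $\sigma_*'(x)=c\int_{|x|}^\infty tG(t)\,dt$, with $c$ chosen so that $\int\sigma_*'=1$. We have $\sigma_*''(x)=-cxG(x)$ and $\sigma_*'(x)=O(x^{-4})$, so $\sigma_*$ is admissible. For $\phi=\phi_{\sigma_*}$,
\[
\hat\phi(\xi)=-c\,\frac{\hat G'(\xi)}{\xi}\cdot\frac{\sin\xi}{\xi},
\]
which gives the first assertion.

Since $\hat\phi\in C^2$, the function $1/\hat\phi$ agrees on the support of $\hat V$ with the transform of an integrable function. Hence $V=Q*\phi$ for a real $Q\in L^1$ with the same spectrum as $V$. The function $t\mapsto Q(t-y)\phi(x-t)$ has spectrum inside $(-2\pi,2\pi)$. By Poisson's formula, $\sum_kQ(k-y)\phi(x-k)=V(x-y)$. It remains to integrate against $f(y)$.
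\end{proof}

From now on $\alpha\ge1$ is fixed, and $r$ is even unless stated otherwise. Put $a_m:=\gamma_r\binom{r}{r/2+m}$, with $a_m=0$ for $|m|>r/2$, and
\begin{align*}
D_hf(x)&:=\sum_{m\in\Z}(-1)^ma_mf(x+mh),& \Omega_r(f)&:=\sup_{0<h\le\alpha}\|D_hf\|,\\
A_hf(x)&:=\sum_{m\in\Z}(-1)^mf(x+mh),& \Omega_\infty(f)&:=\sup_{0<h\le\alpha}\|A_hf\|.
\end{align*}
Thus $D_h=\pm\gamma_r\Delta_h^r$ and $\Omega_r(f)=\gamma_r\omega_r(f,\alpha)$. We apply $A_h$ only to rapidly decreasing functions. The Steklov mean with weight $\rho\in L^1(0,\alpha)$ is
\begin{equation}\label{stek}
f_r^\rho(x):=f(x)-\int_0^\alpha D_hf(x)\rho(h)\,dh.
\end{equation}

The operator $D_h$ multiplies $e^{i\xi x}$ by $d_r(h\xi)$, where $d_r(t):=2^r\gamma_r\sin^r(t/2)$. We have $0\le d_r\le r+1$ and $\int_0^{2\pi}d_r=2\pi$, and $d_r\to0$ exponentially fast on compact subsets of $(-\pi,\pi)$. Also $0\le a_m\le a_0=1$, and
\begin{equation}\label{da}
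\max_m|a_{m+1}-a_m|\le\frac1{2\pi}\int_0^{2\pi}d_r(t)|1+e^{it}|\,dt\to0\qquad(r\to\infty).
\end{equation}
The coefficients of $\gamma_r\Delta_h^{r-2}$ have modulus at most $1$, and $A_h\Delta_h^2=-4A_h$. Hence, for $f\in C^2$, both $|D_hf(x)|$ and $|A_hf(x)|$ are at most
\begin{equation}\label{second}
\sum_m|\Delta_h^2f(x+mh)|\le\min\Big\{h\|f''\|_1,\ C\big(\|f\|+\sup_t t^2|f''(t)|\big)\Big\},
\end{equation}
with an absolute constant $C$. For the second bound, the terms with $|x+mh|\le2h$ are estimated by $4\|f\|$ and the others by the mean value theorem.

\begin{lemma}\label{lim}
If $f$ is a Schwartz function, then $D_hf(0)\to A_hf(0)$ boundedly on $(0,\alpha]$, and $\limsup_r\Omega_r(f)\le\Omega_\infty(f)$.
\end{lemma}

\begin{proof}
Write $x=y+lh$ with $l\in\Z$ and $|y|\le h/2$. Then
\[
|D_hf(x)-(-1)^la_lA_hf(y)|\le\max_m|a_{m+1}-a_m|\sum_m|m|\,|f(y+mh)|.
\]
By \eqref{da}, this tends to $0$ uniformly in $x$ and $h\in[h_0,\alpha]$, for each $h_0>0$. For $h<h_0$, \eqref{second} gives $\|D_hf\|\le h_0\|f''\|_1$.
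\end{proof}

Let $\G$ be the space of real functions $f$ with $\hat f\in C_c^\infty(\{|\xi|>\pi\})$. Let $\G_0$ consist of those $f\in\G$ for which $\hat f$ vanishes near $\pi\Z$. We define
\[
\kappa(\alpha):=\sup_{0\ne f\in\G}\frac{\|f\|}{\Omega_\infty(f)},\qquad B_r(\alpha):=\sup_{0\ne f\in\G}\frac{\|f\|}{\Omega_r(f)} .
\]
For a real Schwartz function, Poisson's formula and Fourier inversion give
\begin{equation}\label{poi}
A_hf(hy)=\frac2h\re\osum\hat f\Big(\frac{\pi j}h\Big)e^{i\pi jy},\qquad f(0)=\re\int_0^\infty\hat f(\pi u)\,du .
\end{equation}

\begin{definition}
For a finite real measure $\nu$ on $X:=(0,\alpha]\times[-\frac12,\frac12]$, define a locally finite complex measure $N_\nu$, supported in $[1/\alpha,\infty)$, by
\[
\int g\,dN_\nu:=\int_X\frac2h\osum g\Big(\frac jh\Big)e^{i\pi jy}\,d\nu(h,y).
\]
We call $\nu$ \emph{exact} if $N_\nu$ coincides with Lebesgue measure on $[1,\infty)$.
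\end{definition}

Measures on $(0,\alpha]$ are regarded as measures on the line $y=0$ in $X$. If $\rho\in L^1(0,\alpha)$ is extended by zero, then $N_\rho$ has the density
\[
S_\rho(u):=\frac2u\osum\rho\Big(\frac ju\Big),
\]
which is the midpoint Riemann sum of $\rho$ with step $2/u$.

\begin{lemma}\label{dual}
\begin{enumerate}
\item[$(i)$] If $\nu$ is exact, then every real Schwartz function satisfies
\begin{equation}\label{rep}
f(0)=\int_XA_hf(hy)\,d\nu+\re\int_{(0,1)}\hat f(\pi u)\,\big(du-dN_\nu(u)\big).
\end{equation}
\item[$(ii)$] If $|f(0)|\le c\,\Omega_\infty(f)$ on $\G_0$, then there is an exact $\nu$ with $\|\nu\|\le c$, and $\kappa(\alpha)\le c$.
\item[$(iii)$] If $|f(0)|\le c\,\|h\mapsto A_hf(0)\|_{L^q(0,\alpha)}$ on $\G_0$, then there is an exact $\rho$ on $(0,\alpha]$ with $\|\rho\|_p\le c$. When $q=\infty$, $\rho$ is a measure and the norm is its total variation.
\end{enumerate}
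\end{lemma}

\begin{proof}
For $\hat f\in C_c^\infty$, $(i)$ follows from \eqref{poi}. It extends by density, in view of \eqref{second}.

For $(ii)$, note that $A_hf(hy)$ belongs to $C_c(X)$ when $f\in\G_0$. The Hahn--Banach and Riesz theorems give $\nu$ with $\|\nu\|\le c$ and $f(0)=\int A_hf(hy)\,d\nu$ on $\G_0$. By \eqref{poi}, $N_\nu$ is Lebesgue measure on $(1,\infty)\setminus\Z$. Now restrict $\nu$ to irrational $h$. This restricts $N_\nu$ to irrational $u$, so the new measure is exact. Formula \eqref{rep} and translation invariance of $\G$ give $\kappa(\alpha)\le c$.

The proof of $(iii)$ is the same, with the space $L^q(0,\alpha)$, or $C_0((0,\alpha])$ when $q=\infty$.
\end{proof}

The next two lemmas connect inequalities on $\G$ with NN operators.

\begin{lemma}\label{real}
Let $\lambda$ be a finite real measure with $|\lambda*f(0)|\le c\,\Omega_r(f)$ on $\G$, and let $\varepsilon>0$. Then there is $Q$ such that
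\[
\|\lambda*f-F_1^{\sigma_*,Q}f\|\le(c+\varepsilon)\Omega_r(f),\qquad f\in C_b,
\]
and $F_1^{\sigma_*,Q}$ is convolution with an integrable function whose spectrum lies in $(-\pi,\pi)$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem in $C_0([0,\alpha]\times\R)$, there is a measure $\nu$ with $\|\nu\|\le c$ and $\lambda*f(0)=\int D_hf(y)\,d\nu(h,y)$ on $\G$. Define a finite measure $V$ by
\[
V*f(x)=\lambda*f(x)-\int D_hf(x+y)\,d\nu(h,y),\qquad f\in C_b .
\]
Then $\|\lambda*f-V*f\|\le c\,\Omega_r(f)$. Since $V$ annihilates $\G$, we have $\hat V(\xi)=0$ for $|\xi|\ge\pi$. In particular $V\in L^1$.

For $0<\tau<1$ let $\hat K_\tau(\xi)=\psi_\tau(\xi-\pi)+\psi_\tau(\xi+\pi)$. As $\hat V(\pm\pi)=0$, continuity of translation in $L^1$ gives $\|V*K_\tau\|_1\to0$ as $\tau\to0$. Take a Schwartz function $W$ with $\hat Wd_r=1$ on $\{||\xi|-\pi|\le1\}$. Then $K_\tau*f=K_\tau*W*D_1f$, so $\|V*K_\tau*f\|\le\varepsilon\Omega_r(f)$ for small $\tau$. Now apply Lemma \ref{sig} to $V-V*K_\tau$.
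\end{proof}

For any $\sigma$ and $Q$, averaging over translations gives
\begin{equation}\label{avg}
\int_0^1F_1^{\sigma,Q}\big(f(\cdot+t);x-t\big)\,dt=V*f(x),\qquad V:=Q*\phi_\sigma .
\end{equation}
So every uniform or pointwise error estimate considered below passes from $F_1^{\sigma,Q}f$ to $V*f$.

\begin{lemma}\label{any}
Let $\alpha=1$. Suppose that $\|f-F_1^{\sigma_r,Q_r}f\|\le c\,\Omega_r(f)$ on $C_b$ along a sequence $r\to\infty$, and put $V_r=Q_r*\phi_{\sigma_r}$. Then $\|V_r*f\|\to0$ for every $f\in\G_0$.
\end{lemma}

\begin{proof}
Apply the hypothesis to the real and imaginary parts of $e^{i\xi x}$. Multiply the error by $e^{-i\eta x}$, where $\eta\in\xi+2\pi\Z$, and integrate over $[0,1]$. With Kronecker's symbol, this gives
\[
|\delta_{\xi\eta}-\hat Q_r(\xi)\hat\phi_{\sigma_r}(\eta)|\le2c\sup_{0<h\le1}d_r(h\xi).
\]
Let $|\xi|<\pi$ and $\eta\ne\xi$. Then $|1-\hat V_r(\xi)|\le2c\,d_r(\xi)$, and
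\[
|\hat V_r(\xi)\hat V_r(\eta)|=|\hat Q_r(\xi)\hat\phi_{\sigma_r}(\eta)|\,|\hat Q_r(\eta)\hat\phi_{\sigma_r}(\xi)|\le4c^2(r+1)d_r(\xi).
\]
Hence $\hat V_r\to0$ uniformly on compact subsets of $\{|\eta|>\pi\}\setminus\pi\Z$.
\end{proof}

The following compactness lemma allows us to work at the critical step.

\begin{lemma}\label{weak}
Let $f_r\in\G$, $\|f_r\|\le1$ and $\Omega_r(f_r)\le\theta$. Suppose that $f_r\to b$ weak$^*$ in $L^\infty$ along a sequence $r\to\infty$. Then $b\in L^2$, $\hat b=0$ on $(-\pi,\pi)$, and $|\hat b(\xi)|\le2\theta/|\xi|$ almost everywhere.
\end{lemma}

\begin{proof}
Clearly $\hat b=0$ on $(-\pi,\pi)$. Let $v_r(t):=a_me^{-it}$ for $|t-m\pi|<\pi/2$, $m\in\Z$. For $\xi>\pi$ and $h=\pi/\xi$,
\begin{equation}\label{harm}
\Big|\int f_r(x)v_r(\xi x)\,dx\Big|=\Big|\int_{-h/2}^{h/2}D_hf_r(y)e^{-i\xi y}\,dy\Big|\le\theta\sup_\varphi\int_{-h/2}^{h/2}|\cos(\xi y+\varphi)|\,dy=\frac{2\theta}\xi .
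\end{equation}
We have $v_r=D_\pi v$, where $v(t)=e^{-it}\mathbf 1_{|t|<\pi/2}$. Also $\Delta_\pi^2v=(v*\Lambda)''$, where $\Lambda(t)=(\pi-|t|)_+$. Thus $v_r$ is the second derivative of $\pm\gamma_r\Delta_\pi^{r-2}(v*\Lambda)$. This function is bounded uniformly in $r$, because at most four of its terms are nonzero at any point.

Let $e\in C_c^\infty(\pi,\infty)$. Two integrations by parts show that $\int e(\xi)v_r(\xi x)\,d\xi=O((1+x^2)^{-1})$, uniformly in $r$. These functions of $x$ therefore converge in $L^1$ to $\hat e$. Integrating \eqref{harm}, we get $|\langle\hat b,e\rangle|\le2\theta\int|e(\xi)|\,d\xi/\xi$. This proves the bound for $\hat b$ away from $\pm\pi$. Since $b$ is real and bounded, it follows that
\[
b(x)=b_0(x)+ce^{i\pi x}+\bar ce^{-i\pi x},
\]
where $b_0$ has all the asserted properties. It remains to show that $c=0$.

For $0<\varepsilon<1$ define $g_r$ by $\hat g_r(\xi)=\psi_\varepsilon(\xi-\pi)\hat f_r(\xi)$. Its spectrum lies in $[\pi,\pi+\varepsilon]$. We have $g_r(0)\to c+O(\varepsilon\theta)$, and $\|D_hg_r'\|\le C\theta$ for $h\le1$, with $C$ independent of $\varepsilon$ and $r$. The operator $g\mapsto-i\int_{1-\varepsilon}^1D_hg'\,dh$ has the multiplier
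\[
\int_{(1-\varepsilon)\xi}^{\xi}d_r=2\pi-T_r(\xi)-\int_0^{(1-\varepsilon)\xi}d_r,\qquad T_r(\xi):=\int_\xi^{2\pi}d_r .
\]
The last integral in the multiplier tends to $0$ in $C^1[\pi-\varepsilon,\pi+\varepsilon]$, since $(1-\varepsilon)(\pi+\varepsilon)<\pi$. Its action on $g_r$ therefore tends to $0$ uniformly.

On $[\pi,2\pi]$ the function $T_r$ is convex and decreases from $\pi$ to $0$. Extend it by zero to the right and then symmetrically about $\pi$. By P\'olya's criterion, the extension is the transform of a function with $L^1$ norm $\pi$. Consequently
\[
2\pi\|g_r\|\le C\varepsilon\theta+\pi\|g_r\|+o(1).
\]
Hence $c=O(\varepsilon\theta)$ for every $\varepsilon$, and $c=0$.
\end{proof}

We use the following classical facts. Here $z$ runs over the nontrivial zeros of $\zeta$, counted with multiplicity, and $m_0(x):=\sum_{j\le x}\mu(j)/j$.
\begin{itemize}
\item[$(Z1)$] For large $T$, at least $cT\log T$ zeros satisfy $\re z\ge1/2$ and $|\im z|\le T$. This follows from \cite[Theorem 9.4]{T} and the functional equation.
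\item[$(Z2)$] $m_0(x)=O(e^{-c\sqrt{\log x}})$ \cite[\S6.2]{MV}. Under the Riemann hypothesis, $m_0(x)=O(x^{-1/2+\varepsilon})$ for every $\varepsilon>0$, by \cite[Theorem 14.25(C)]{T} and partial summation.
\item[$(Z3)$] For each $\beta>1/2$ there is $0<\vartheta<1$ such that $O(T^\vartheta)$ zeros satisfy $\re z>\beta$ and $|\im z|\le T$ \cite[Theorem 9.17]{T}.
\item[$(Z4)$] For $-1\le\re s\le2$ and $t=\im s$ with $|t|$ large, $\log|\zeta(s)|=\sum_{|t-\im z|\le1}\log|s-z|+O(\log|t|)$. The sum has $O(\log|t|)$ terms \cite[Theorems 9.2 and 9.6(B)]{T}.
\end{itemize}

\begin{lemma}\label{zeta}
\begin{enumerate}
\item[$(i)$] The weight $\rho_*$ in \eqref{mob} is integrable and exact. It is the only exact measure on $(0,1]$, and
\begin{equation}\label{mel}
\int_0^1\rho_*(h)h^{s-1}\,dh=\frac1{2(s-1)(1-2^{-s})\zeta(s)},\qquad\re s>1.
\end{equation}
\item[$(ii)$] For any $\alpha\geq 1$, an exact measure on $(0,\alpha]$ cannot be a probability measure, and cannot have a density in $L^2$.
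\end{enumerate}
\end{lemma}

\begin{proof}
Let $m(x)$ be the sum of $\mu(j)/j$ over odd $j\le x$. Then $m_0(x)=m(x)-m(x/2)/2$, so
\begin{equation}\label{modd}
m(x)=\sum_{i\ge0}2^{-i}m_0(2^{-i}x).
\end{equation}
By $(Z2)$, $\|\rho_*\|_1=\frac12\int_1^\infty|m(x)|\,dx/x<\infty$. The weight is exact because, for $u\ge1$,
\[
S_{\rho_*}(u)=\osum\frac{m(u/j)}{j}=\sum_{\substack{l\le u\\ l\ \mathrm{odd}}}\frac1l\sum_{d\mid l}\mu(d)=1 .
\]

Let $\rho$ be any exact measure on $(0,\alpha]$ and put $R(s):=\int h^{s-1}d\rho(h)$. Integrating $u^{-s}$ against $N_\rho$, we obtain for $\re s>1$
\begin{equation}\label{H}
2(s-1)(1-2^{-s})\zeta(s)R(s)=H(s):=1+(s-1)\int_{[1/\alpha,1)}u^{-s}\,dN_\rho(u).
\end{equation}
The function $H$ is entire of exponential type, and $H(1)=1$. If $\alpha=1$, then $H\equiv1$. Since $R$ determines $\rho$, this proves $(i)$.

Suppose that $\rho$ is a probability measure. Then $N_\rho\ge0$, and for $\tau>0$
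\[
\int\frac{d\rho(h)}{h\sinh(\tau/h)}=\int e^{-\tau u}\,dN_\rho(u)\ge\frac{e^{-\tau}}\tau\ge\frac1\tau-1 .
\]
Therefore
\[
\int\Big(1-\frac{\tau/h}{\sinh(\tau/h)}\Big)d\rho(h)\le\tau .
\]
The integrand is non-negative, and it exceeds $1/7$ for $h\le\tau$. So $\rho((0,\tau])\le7\tau$, and $R$ is holomorphic for $\re s>0$.

If instead $\rho\in L^2$, then $R$ is holomorphic for $\re s>1/2$. By the Cauchy--Schwarz inequality, it is $O((\re s-1/2)^{-1/2})$ near the line $\re s=1/2$.

In both cases \eqref{H} shows that $H$ vanishes at every zero $z$ with $\re z\ge1/2$, to at least the same order as $\zeta$. By Jensen's formula, $H$ has only $O(T)$ zeros in $|s|\le T$. This contradicts $(Z1)$.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the size of the limiting constant.

\begin{theorem}\label{kappa}
For every $\alpha\ge1$ we have $1<\kappa(\alpha)\le\kappa(1)<1.1$.
\end{theorem}

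\begin{proof}
Suppose that $\kappa(\alpha)\le1$. Lemma \ref{dual} gives an exact $\nu$ with $\|\nu\|\le1$. Apply \eqref{rep} to $\psi_\tau$ and let $\tau\to0$. Then $\hat\psi_\tau\to0$ uniformly. The functions $A_h\psi_\tau(hy)$ are bounded by \eqref{second}, and they tend to the indicator of $\{y=0\}$. Hence $\nu(\{y=0\})=1$. So $\nu$ is a probability measure on this line, which Lemma \ref{zeta} excludes.

Clearly $\kappa(\alpha)\le\kappa(1)$. Let $\alpha=1$ and $f\in\G$. The computation \eqref{harm}, with $A_h$ in place of $D_h$, gives $|\hat f(\xi)|\le2\Omega_\infty(f)/|\xi|$. By \eqref{poi}, for any $\rho\in L^1(0,1)$,
\[
f(0)=\int_0^1A_hf(0)\rho(h)\,dh+\re\int_1^\infty\hat f(\pi u)(1-S_\rho(u))\,du .
\]
Hence
\begin{equation}\label{J}
\kappa(1)\le\|\rho\|_1+\frac2\pi\int_1^\infty|1-S_\rho(u)|\,\frac{du}u .
\end{equation}
Take $\rho(h)=1/(2h)$ on $(1/3,1]$ and $\rho=c/2$ on $(0,1/3]$, where $c=6-3\log3=2.70416\ldots$. Then $\|\rho\|_1=1$, and $S_\rho=1$ on $(1,3)$. On the intervals $(a,b)=(3,5)$, $(5,7)$, $(7,9)$ we have $S_\rho(u)-1=c/u-\beta$, with $\beta=\frac23$, $\frac7{15}$, $\frac{34}{105}$ respectively. In each case $a<c/\beta<b$, so
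\[
\int_a^b\Big|\frac cu-\beta\Big|\frac{du}u=c\Big(\frac1a+\frac1b\Big)-2\beta+\beta\log\frac{ab\beta^2}{c^2}.
\]
The three values are less than $0.048$, $0.014$ and $0.007$.

For almost every $u>9$ we have $S_\rho(u)-1=-\int_{(0,\infty)}P\,d\rho$, where
\[
P(h)=\frac2u\,\#\{j\text{ odd}:j\le uh\}-h .
\]
This sawtooth satisfies $|P|\le1/u$, and it has a primitive bounded by $1/(4u^2)$. The jumps of $\rho$ at $1/3$ and $1$ have total size $2-c/2<0.648$. On $(1/3,1)$ we integrate by parts once more. The boundary values and the variation of $\rho'$ contribute $\frac92+\frac12+4=9$. Thus
\[
|S_\rho(u)-1|\le\frac{0.648}u+\frac9{4u^2},\qquad\int_9^\infty|S_\rho(u)-1|\frac{du}u<0.086 .
\]
Now \eqref{J} gives $\kappa(1)<1+\frac2\pi\cdot0.155<1.1$.
\end{proof}

Next we show that an exact measure also gives a representation by differences of high finite order, after a slight averaging over dilations.

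\begin{theorem}\label{transfer}
Let $\nu$ be exact, let $0<\varepsilon<1/2$, and let $\eta\in C_c^\infty(1-\varepsilon,1)$ be a probability density. Suppose that $f_r\in\G$, $\|f_r\|\le1$ and $\Omega_r(f_r)\le\theta$ along a sequence $r\to\infty$. Put $g_r(x):=\int f_r(tx)\eta(t)\,dt$. Then $\Omega_r(g_r)\le\theta$, and
\begin{equation}\label{tr}
\limsup_r\Big|f_r(0)-\int_XD_hg_r(hy)\,d\nu\Big|\le2\theta\big(\varepsilon+|N_\nu|([1-\varepsilon,1))\big).
\end{equation}
The right-hand side tends to $0$ with $\varepsilon$.
\end{theorem}

\begin{proof}
The first assertion follows from $D_hg_r(x)=\int D_{th}f_r(tx)\eta(t)\,dt$. Passing to a subsequence, we may assume that the upper limit in \eqref{tr} is a limit, that $f_r(0)\to M$, and that $f_r\to b$ weak$^*$.

For $x\ne0$ we have $g_r(x)=|x|^{-1}\int f_r(t)\eta(t/x)\,dt$. Hence $g_r$ converges at every point to a function $g$ with $g(0)=M$. The function $g$ is smooth away from $0$, and
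\begin{equation}\label{sym}
|x^lg_r^{(l)}(x)|+|x^lg^{(l)}(x)|\le C_l,\qquad x\ne0,\quad l\ge0,
\end{equation}
where the constants depend only on $l$ and $\eta$. By Lemma \ref{weak}, the function $\hat g(\xi)=\int\hat b(\xi/t)\eta(t)\,dt/t$ vanishes for $|\xi|\le(1-\varepsilon)\pi$ and satisfies $|\hat g(\xi)|\le2\theta/|\xi|$. The same change of variable as above shows that $\hat g$ is smooth, with $\hat g^{(l)}(\xi)=O(|\xi|^{-1-l})$. So $g$ and all its derivatives decrease rapidly at infinity.

Fix $x$ and $h$. For each $L>0$ we have $D_h(g_r\psi_L)(x)\to A_h(g\psi_L)(x)$, because only finitely many terms occur. By \eqref{second} and \eqref{sym}, $|D_h(g_r(1-\psi_L))(x)|\le C/L$, uniformly in $r$. Letting $L\to\infty$, we find that $D_hg_r(x)\to A_hg(x)$. By dominated convergence, the left-hand side of \eqref{tr} equals $|M-\int A_hg(hy)\,d\nu|$.

Finally, apply \eqref{rep} to the Schwartz functions $g^\tau:=(1-\psi_\tau)g+M\psi_\tau$. As $\tau\to0$, they tend to $g$ in $L^1$, and $A_hg^\tau(x)\to A_hg(x)$ for all $x$ and $h$. The latter convergence is bounded, by \eqref{second} and \eqref{sym}. So \eqref{rep} holds for $g$. In its last integral, $\hat g(\pi u)$ vanishes for $u<1-\varepsilon$ and is bounded by $2\theta$. This proves \eqref{tr}.
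\end{proof}

We can now determine the best constant. For any $r\in\mathbb N$, even or odd, let $\mathcal C_r$ be the infimum of all $C$ for which some admissible $\sigma$ and some $Q$ satisfy
\[
\|f-F_n^{\sigma,Q}f\|\le C\,\omega_r(f,1/n),\qquad f\in C_b,\quad n\in\mathbb N .
\]

\begin{theorem}\label{best}
We have
\[
\lim_{r\to\infty}\binom r{\lfloor r/2\rfloor}\,\mathcal C_r=\kappa(1)\in(1,\,1.1).
\]
The limit is the same if only the sigmoidal function $\sigma_*$ is allowed.
\end{theorem}

\begin{proof}
We first show that, for every $\alpha\ge1$ and along even $r$,
\begin{equation}\label{B}
\lim_rB_r(\alpha)=\kappa(\alpha).
\end{equation}
Lemma \ref{lim} gives $\liminf B_r(\alpha)\ge\kappa(\alpha)$. Suppose that $B_r(\alpha)>1/\theta$ for infinitely many $r$. Then there are $f_r\in\G$ with $f_r(0)=\|f_r\|=1$ and $\Omega_r(f_r)\le\theta$. By Theorem \ref{kappa} and Lemma \ref{dual}, there is an exact $\nu$ with $\|\nu\|\le\kappa(\alpha)$. Theorem \ref{transfer}, with $\varepsilon\to0$, gives $1\le\kappa(\alpha)\theta$. This proves \eqref{B}.

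Let $\alpha=1$. Lemma \ref{real}, with $\lambda$ the unit mass at $0$, gives $\mathcal C_r\le\gamma_rB_r(1)$, using only $\sigma_*$.

Conversely, suppose that $\mathcal C_r<c\gamma_r$ for infinitely many even $r$, and choose corresponding operators. By \eqref{avg}, $\|f-V_r*f\|\le c\,\Omega_r(f)$. Lemmas \ref{any} and \ref{lim} give $|f(0)|\le c\,\Omega_\infty(f)$ on $\G_0$. Hence $c\ge\kappa(1)$ by Lemma \ref{dual}. This proves the theorem along even $r$.

For odd $r\ge3$, the inequality $\omega_{l+1}\le2\omega_l$ gives
\begin{equation}\label{odd}
\gamma_{r+1}\omega_{r+1}\le\gamma_r\omega_r\le\frac{r+1}r\,\gamma_{r-1}\omega_{r-1}.
\end{equation}
Therefore $\frac r{r+1}\,\mathcal C_{r-1}/\gamma_{r-1}\le\mathcal C_r/\gamma_r\le\mathcal C_{r+1}/\gamma_{r+1}$, and the odd case follows.
\end{proof}

The same argument applies to the Jackson--Stechkin inequality. Consider bounded linear operators $U$ from the continuous $2\pi$-periodic functions to the trigonometric polynomials of degree less than $n$. Let $L_{n,r}(\alpha)$ be the infimum of all $C$ for which some such $U$ satisfies $\|f-Uf\|\le C\omega_r(f,\alpha\pi/n)$ for all $f$.

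\begin{theorem}\label{trig}
For every $\alpha\ge1$,
\[
\lim_{r\to\infty}\binom r{\lfloor r/2\rfloor}\sup_nL_{n,r}(\alpha)=\kappa(\alpha)>1 .
\]
In particular, $E_{n-1}(f)\le1.1\,\gamma_r\,\omega_r(f,\pi/n)$ for all $n$ and all $f$, once $r$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
By \eqref{B} and \eqref{odd}, it suffices to show that $\sup_nL_{n,r}(\alpha)=\gamma_rB_r(\alpha)$ for even $r$. Rescale the period to $2n$. The step becomes $\alpha$, and the polynomials become the periodic functions with spectrum in $(-\pi,\pi)$. The convolution operators of Lemma \ref{real} give the upper bound.

For the lower bound, average $U$ over translations. This does not increase its constant, and it produces a Fourier multiplier that vanishes outside $(-\pi,\pi)$. For $f\in\G$, this multiplier annihilates $f^{[n]}:=\sum_lf(\cdot+2nl)$. Hence $\|f^{[n]}\|\le L_{n,r}(\alpha)\,\omega_r(f^{[n]},\alpha)$. As $n\to\infty$, we have $\|f^{[n]}\|\to\|f\|$ and $\omega_r(f^{[n]},\alpha)\to\omega_r(f,\alpha)$, which completes the proof.
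\end{proof}

We turn to pointwise estimates. We say that $(P_{q,\alpha})$ holds with the constant $C<\infty$ if there are admissible $\sigma_r$, measures $Q_r$ and numbers $\varepsilon_r\to0$ such that
\begin{equation}\label{loc}
|f(x)-F_n^{\sigma_r,Q_r}(f;x)|\le\gamma_r\Big[C\,w_{r,q}\Big(f,x;\frac\alpha n\Big)+\varepsilon_r\,\omega_r\Big(f,\frac\alpha n\Big)\Big]
\end{equation}
for all large even $r$ and all $f\in C_b$, $x\in\R$, $n\in\mathbb N$.

\begin{theorem}\label{RH}
The property $(P_{q,1})$ holds with the constant $C$ if and only if $C\ge\|\rho_*\|_{L^p(0,1)}$, and then one may take $\sigma_r=\sigma_*$. Moreover:
\begin{enumerate}
\item[$(i)$] $(P_{\infty,1})$ holds, and its best constant is
\[
\frac12\int_1^\infty\Big|\sum_{\substack{j\le x\\ j\ \mathrm{odd}}}\frac{\mu(j)}j\Big|\frac{dx}x ;
\]
\item[$(ii)$] $(P_{q,1})$ fails for $q\le2$;
\item[$(iii)$] $(P_{q,1})$ holds for every $q>2$ if and only if the Riemann hypothesis is true.
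\end{enumerate}
\end{theorem}

\begin{proof}
We prove sufficiency for any $\alpha\ge1$ and any exact $\rho\in L^p(0,\alpha)$. We claim that the means \eqref{stek} satisfy
\[
\delta_r:=\sup\{|f_r^\rho(0)|:f\in\G,\ \Omega_r(f)\le1\}\to0 .
\]
By homogeneity it suffices to consider an arbitrary sequence $f_r\in\G$ with $\Omega_r(f_r)\le1/2$. By \eqref{B} and Theorem \ref{kappa}, $\|f_r\|\le1$ for large $r$. With $g_r$ as in Theorem \ref{transfer},
\[
\Big|\int_0^\alpha\big(D_hg_r(0)-D_hf_r(0)\big)\rho(h)\,dh\Big|\le\sup_{1-\varepsilon<t<1}\|t^{-1}\rho(\cdot/t)-\rho\|_1 .
\]
The right-hand side tends to $0$ with $\varepsilon$. Together with \eqref{tr} for $\nu=\rho$, this proves the claim.

Lemma \ref{real} now provides $Q_r$ such that
\begin{equation}\label{close}
\|f_r^\rho-F_1^{\sigma_*,Q_r}f\|\le(\delta_r+1/r)\,\Omega_r(f),\qquad f\in C_b .
\end{equation}
By H\"older's inequality, $|f(x)-f_r^\rho(x)|\le\alpha^{1/q}\|\rho\|_p\gamma_rw_{r,q}(f,x;\alpha)$. So $(P_{q,\alpha})$ holds with $C=\alpha^{1/q}\|\rho\|_p$. For $\alpha=1$ we take $\rho=\rho_*$.

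Conversely, let $(P_{q,1})$ hold with the constant $C$. Since $w_{r,q}\le\omega_r$, Lemma \ref{any} applies. By \eqref{avg}, the estimate \eqref{loc} with $n=1$ holds for $V_r*f$ in place of the NN operator. Letting $r\to\infty$ and using Lemma \ref{lim}, we get
\begin{equation}\label{locA}
|f(0)|\le C\,\|h\mapsto A_hf(0)\|_{L^q(0,1)},\qquad f\in\G_0 .
\end{equation}
Lemma \ref{dual} gives an exact $\rho$ on $(0,1]$ with $\|\rho\|_p\le C$. By Lemma \ref{zeta}, $\rho=\rho_*$. This proves the first assertion. Parts $(i)$ and $(ii)$ follow, since $\rho_*\in L^1\setminus L^2$ by Lemma \ref{zeta}.

Under the Riemann hypothesis, $(Z2)$ and \eqref{modd} give $\rho_*(h)=O(h^{-1/2-\varepsilon})$. So $\rho_*\in L^p$ for all $p<2$. Conversely, if $\rho_*\in L^p$, then by H\"older's inequality the left-hand side of \eqref{mel} is holomorphic for $\re s>1/p$. Hence $\zeta$ has no zeros in this half-plane. If this holds for all $p<2$, the Riemann hypothesis follows.
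\end{proof}

The Riemann hypothesis is needed only when the step equals the distance between the nodes. Any larger step leaves room to cancel the possible zeros off the critical line.

\begin{theorem}\label{uncond}
Let $\alpha>1$. Then $(P_{q,\alpha})$ holds with $\sigma_r=\sigma_*$ if and only if $q>2$.
\end{theorem}

\begin{proof}
If $\sigma_r=\sigma_*$, the averaged operators \eqref{avg} annihilate $\G$. As in \eqref{locA}, the property $(P_{q,\alpha})$ then yields an exact $\rho\in L^p(0,\alpha)$ when $q<\infty$. For $q\le2$ this contradicts Lemma \ref{zeta}.

Let $q>2$. By the first part of the proof of Theorem \ref{RH}, it suffices to find an exact $\rho\in L^p(0,\alpha)$. Choose $1/2<\beta_0<\beta_1<1/p$. By $(Z3)$, the product
\[
P(s):=\prod_{\re z>\beta_0}\Big(1-\frac sz\Big)
\]
is entire, and $|P(s)|\le C\exp(C|s|^\vartheta)$ for some $\vartheta<1$. It is real on $\R$, and $P(1)\ne0$.

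Fix $\vartheta<\vartheta'<1$. Take a nonzero $\eta_0\ge0$ in a suitable Gevrey class, supported in $[0,\log\alpha]$, such that $E(s):=\int\eta_0(v)e^{sv}dv$ satisfies
\[
|E(s)|\le C\max(1,\alpha^{\re s})\exp(-|s|^{\vartheta'}).
\]
By the Paley--Wiener theorem,
\[
H(s):=\frac{P(s)E(s)}{P(1)E(1)}=\int\eta(v)e^{sv}\,dv
\]
for a real smooth $\eta$ supported in $[0,\log\alpha]$. Put $\rho(h):=\int\rho_*(he^{-v})\eta(v)\,dv$. Then $\rho\in L^1(0,\alpha)$. It is exact because, for $u\ge1$,
\[
S_\rho(u)=\int S_{\rho_*}(ue^v)e^v\eta(v)\,dv=H(1)=1 .
\]

By \eqref{mel}, the Mellin transform of $\rho$ is
\[
R(s)=\frac{H(s)}{2(s-1)(1-2^{-s})\zeta(s)} .
\]
By the choice of $P$, it is holomorphic for $\re s>\beta_0$. Let $\beta_1\le\re s\le1$ and $t=\im s$, with $|t|$ large. There are only $O(\log|t|)$ zeros within distance $2$ of $s$. So some circle centered at $s$, of radius less than $\beta_1-\beta_0$, stays at distance at least $1/|t|$ from all zeros. On this circle $(Z4)$ gives $|1/\zeta|\le\exp(C\log^2|t|)$. By the maximum principle, $R(s)=O(\exp(-|t|^{\vartheta'}/2))$.

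We may therefore move the line in the Mellin inversion formula from $\re s=1$ to $\re s=\beta_1$. This gives $|\rho(h)|\le Ch^{-\beta_1}$ almost everywhere. Since $p\beta_1<1$, we have $\rho\in L^p(0,\alpha)$.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{best} and \ref{RH} use only that $\phi_\sigma$ is continuous and that $\sum_k|\phi_\sigma(x-k)|$ is bounded. They therefore also hold for sampling operators with kernels of either sign.
\end{remark}

\begin{remark}
The measures $Q_r$ come from the Hahn--Banach theorem. However, by \eqref{close}, the optimal operators in Theorem \ref{RH} differ from the explicit Steklov mean with weight $\rho_*$ by only $o(\gamma_r)\,\omega_r$. We have no closed form for $\kappa(1)$. The conjecture of \cite{FKS} concerns best approximation, which is nonlinear. For that problem Theorem \ref{trig} gives only an upper bound, and the conjecture itself is not decided here.
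\end{remark}

\end{document}
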